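# How far can positional weights drop? Sharp bounds for string kernels with weighted shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string kernel with weighted shifts has two sets of parameters: *shift weights*, which reward displaced matches, and *positional weights*, which emphasize parts of the strings. Positional weights may rise freely without harming positive semidefiniteness, but they may not fall freely. For given shift weights, we ask for the largest factor $R_m$ by which positional weights with $m$ peaks may fall, on strings of every length. For one peak the answer is exact: $R_1=\rho^{-2}$, where $\rho$ is the cosine of the Helson–Szegő angle between past and future, and is the norm of an explicit finite matrix. For arbitrarily many peaks, an easily computed number determines $R_\infty^{1/2}-R_\infty^{-1/2}$ within the sharp factor $\pi/2$. However, $R_\infty$ has no formula built from algebraic operations, exponentials and logarithms, even for two shifts. Between these extremes, the worst case of $R_m-1$ has the exact order $m^{-(2/\pi)\arcsin\rho}$.

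## 1 Introduction

String kernels allow a Support Vector Machine to classify sequences such as DNA or text. When the location of a pattern matters, but only approximately, it is natural to compare characters at nearby positions as well as at equal ones. The codon-improved kernel ([1]) and the weighted-degree kernel with shifts ([2]) do so. Shin ([3]) isolated their common form. For strings $x,y$ of length $L$ and a kernel $k$ on an alphabet with at least two letters, it is

$$K(x,y)=\sum_{i=1}^{L}w_i\Big[k(x_i,y_i)+\sum_{s=1}^{S}\bar w_s\{k(x_{i+s},y_i)+k(x_i,y_{i+s})\}\Big],\tag{1}$$

where terms with $i+s>L$ are omitted. We take the positional weights $w_i$ to be positive and the shift weights $\bar w_s$ to be real. For fixed shift weights, we call $w=(w_1,\dots,w_L)$ *admissible* if $K$ is positive semidefinite whenever $k$ is.

These kernels are intended for data whose informative patterns gather around several positions ([3]). The natural positional weights therefore have several peaks, and they are often tuned after the shift weights have been chosen. One would like to know in advance how pronounced the peaks may be.

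Define the *drop* of $w$ as $\max_{i\le j}w_i/w_j$. Say that $w$ has *at most $m$ peaks* if $\{1,\dots,L\}$ can be cut into at most $m$ intervals, on each of which $w$ is first nondecreasing and then nonincreasing. Our question is the following.

> What is the largest $R_m$ such that, for every $L$, every $w$ with at most $m$ peaks and drop at most $R_m$ is admissible?

We write $R_\infty$ when the number of peaks is unrestricted. Section 2 reviews earlier work and Section 3 states our answers. Section 4 translates the question into operator inequalities, and Sections 5 to 9 contain the proofs.

## 2 A survey of related results

We use the following notation. The unit circle is $\mathbb T$, and integrals over it use normalized Lebesgue measure unless another measure is shown. We put $\bar w_0=1$, $\bar w_s=0$ for $s>S$, and

$$h(z)=1+2\sum_{s=1}^S\bar w_sz^s,\qquad f=\operatorname{Re}h .$$

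### 2.1 String kernels with weighted shifts

Eq. (1) reads $K(x,y)=\sum_{i,j}c_{ij}k(x_i,y_j)$ with $c_{ij}=w_{\min\{i,j\}}\bar w_{|i-j|}$.

**Lemma 1** ([3, 4]). *The weights $w$ are admissible if and only if $[c_{ij}]$ is positive semidefinite.*

A failure is already visible when $k$ is Kronecker's delta. Indeed, let $x^0=\mathtt{a}\cdots\mathtt{a}$, and obtain $x^i$ by changing its $i$-th letter to $\mathtt b$. Then $K(x^i,x^j)-K(x^i,x^0)-K(x^0,x^j)+K(x^0,x^0)=2c_{ij}$.

For nonnegative shift weights, the argument of Rätsch, Sonnenburg and Schölkopf ([2]) shows that constant $w$ is admissible if $\sum_{s\ge1}\bar w_s\le1/2$. Shin extended this to nondecreasing $w$, and gave a recurrence that tests a given $w$ when there is one shift. For weights of drop $R$, Corollary 1 and Theorem 2 of [3] give the sufficient condition

$$\sum_{s\ge1}\bar w_s\le\frac1{1+R}.\tag{2}$$

Other models of position specificity, and their positive semidefiniteness, are discussed in [5]. To our knowledge, the numbers $R_m$ have not been studied.

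### 2.2 Positivity under uncertain parameters

In control theory, $w$ would be a time-varying gain in series with a passive system. The sufficient condition in Theorem 2 below is a form of the circle criterion ([6]). The exponential weights in Section 8 are also a standard device of that subject ([7]).

For fixed $L$, admissibility of all $w\in[1,R]^L$ is a *matrix cube problem* with perturbations of rank at most two. Ben-Tal and Nemirovski ([8]) proved by a Gaussian argument that a semidefinite relaxation finds the radius of the largest such cube within the factor $\pi/2$. The factor is sharp for general matrix cubes ([9]). In our problem the relative radius is $(R-1)/(R+1)$, so this estimate gives no upper bound on $R$ once the certified radius reaches $2/\pi$. We use their Gaussian argument, but apply it to a commutator, which removes this limitation.

Kozyakin ([10]) showed that absolute stability of switched systems is not a semialgebraic property. Theorem 3 is a result in the same spirit.

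### 2.3 The angle between past and future

For a continuous $f\ge0$ on $\mathbb T$, not identically zero, let

$$\rho(f)=\sup\Big\{\Big|\int z\,a\,b\,f\Big| : a,b\in\mathbb C[z],\ \int|a|^2f=\int|b|^2f=1\Big\}.$$

This is the maximal correlation between the past and the future of a stationary sequence with spectral density $f$. We use two results of Helson and Szegő ([11]; see also [12, Ch. IV]). First, $\rho(f)<1$ implies that $1/f$ is integrable. Second, for $f>0$,

$$\rho(f)=\min\{\|1-g/f\|_{L^\infty(\mathbb T)} : g\text{ bounded and analytic in the unit disc}\}.\tag{3}$$

The expression of $\rho(f)$ as the norm of a Hankel operator, which underlies the matrix formula in Theorem 1, is also classical ([13]).

Power bounds for sums of projections taken from a bounded chain go back to McCarthy and Schwartz ([14]). Densities with power singularities are the usual source of lower bounds in that theory (see [15]), and we use them too. Alexis, Aptekarev and Denisov ([16, Theorem 1.5]) proved that the Helson–Szegő class is preserved on passing to Aleksandrov–Clark measures. The proof of Lemma 5 contains a quantitative form of this invariance.

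## 3 Our contributions

We assume that some $\bar w_s$ with $s\ge1$ is nonzero and that $f>0$ on $\mathbb T$. The second assumption loses nothing. If $f$ takes a negative value, even constant weights fail for large $L$. If $f\ge0$ has a zero, then $\rho(f)=1$, and Lemma 3 below gives $R_1=1$. Under our assumptions, $\rho=\rho(f)$ lies in $(0,1)$.

By the Fejér–Riesz theorem, $f=|p|^2$ on $\mathbb T$ for a real polynomial $p(z)=\sum_{s=0}^Sp_sz^s$ with no zero in the closed disc. Let $A$ and $B$ be the $S\times S$ lower triangular Toeplitz matrices with first columns $(p_0,\dots,p_{S-1})$ and $(p_S,\dots,p_1)$.

**Theorem 1.** *We have $R_1=\rho^{-2}=\|BA^{-1}\|^{-2}$. For every $R>R_1$, some weights of the form $(R,\dots,R,1,\dots,1)$ are not admissible.*

For arbitrarily many peaks, define

$$\kappa=\min_{t>0}\max_{z\in\mathbb T}\frac{t^2+|h(z)|^2}{2t\,f(z)},\qquad R_*=\frac{\kappa+1}{\kappa-1}.\tag{4}$$

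Finding $\kappa$ is a convex minimization in one variable.

**Theorem 2.** *For all shift weights, the ratio*

$$\gamma=\frac{R_\infty^{1/2}-R_\infty^{-1/2}}{R_*^{1/2}-R_*^{-1/2}}$$

*satisfies $1\le\gamma\le\pi/2$. In particular, $R_*-1\le R_\infty-1\le\frac{\pi^2}4(R_*-1)$.*

The matrix cube argument of Section 2.2 gives $\frac{R_\infty+1}{R_\infty-1}\ge\frac2\pi\kappa$. Theorem 2 is strictly stronger for every $\kappa$, and it bounds $R_\infty$ however large $R_*$ is.

Both bounds on $\gamma$ are sharp. Corollary 1 gives $\gamma=1$ for one shift. With two shifts, $\gamma$ can approach $\pi/2$, and its behavior depends on the arithmetic nature of the parameters.

**Theorem 3.** *Let $\pi/2<\theta<\pi$, $c=\cos\theta$ and $0<\eta<1$. Take $S=2$ and the positive shift weights*

$$\bar w_1=-\frac{2(1-\eta)c}{1+2c^2},\qquad\bar w_2=\frac{1-\eta}{2(1+2c^2)}.$$

*Then*

$$\lim_{\eta\to0}\gamma=\begin{cases}q\sin\dfrac{\pi}{2q}&\text{if }2\theta/\pi\text{ is rational with least denominator }q,\\[2mm] \pi/2&\text{otherwise.}\end{cases}$$

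*Consequently, $(\bar w_1,\bar w_2)\mapsto R_\infty$ is not definable in any o-minimal expansion of the real field.*

Recall that in an o-minimal structure every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field with the exponential function is o-minimal ([17]). Hence no finite expression in algebraic operations, exponentials, logarithms and optimization over finitely many real variables equals $R_\infty$.

Next, we determine how quickly additional peaks can reduce the permitted drop. For $0\le r<1$, put

$$\alpha(r)=\frac2\pi\arcsin r,\qquad\lambda(r)=\log\frac{1+r}{1-r}.$$

The convenient scale is $\Delta_m=\lambda(R_m^{-1/2})$, for which

$$\cosh\Delta_m=\frac{R_m+1}{R_m-1},\qquad\sinh\Delta_m=\frac{2\sqrt{R_m}}{R_m-1},\qquad R_m-1=\frac1{\sinh^2(\Delta_m/2)}.$$

**Theorem 4.** *For all shift weights and all finite $m\ge1$,*

$$\Delta_m\le\alpha(\rho)\log m+6\lambda(\rho).$$

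*Conversely, for every $0<r<1$ and $m\ge2$, there are an $S$ and nonnegative shift weights with $\rho\le r$ and $\Delta_m\ge\alpha(r)\log m$.*

Thus, among shift weights with $R_1\ge r^{-2}$, the infimum of $R_m-1$ has order $m^{-\alpha(r)}$, with constants depending only on $r$. For example, if one peak may drop by the factor 2, then $m$ peaks may drop by a factor $1+\Theta(m^{-1/2})$, and in general by no more. The theorem is also uniform as $r\to0$ with $m$ fixed. In that limit the worst $R_m$ is $r^{-2}(\pi^{-1}\log m+O(1))^{-2}$. Unlike Theorems 1 and 2, this is a worst-case result: we do not determine $R_m$ for each choice of shift weights when $1<m<\infty$.

We finish with two applications. The first replaces (2) by a sharp condition.

**Corollary 1.** *Let $R>1$. If $\sum_{s\ge1}|\bar w_s|\le\sqrt R/(1+R)$, then every $w$ of drop at most $R$ is admissible. For a single shift this condition is also necessary, and $R_1=R_\infty=R_*$.*

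For instance, shift weights of total $1/4$ permit the drop $7+4\sqrt3\approx13.9$, whereas (2) gives 3.

The second application concerns the shift weights used in [2]. For $S\ge3$, they violate (2) even at $R=1$.

**Corollary 2.** *Let $\bar w_s=1/(2(s+1))$ for $1\le s\le S$. Then $R_1\ge25/16$ for every $S$, while $R_\infty-1=\Theta((\log S)^{-1/2})$ as $S\to\infty$.*

We have not optimized the constants $6$ and $25/16$. Since admissibility covers every positive semidefinite $k$, the framework of [3, Section 4] carries all our sufficient conditions over to the substring kernels and tree kernels constructed there.

## 4 A framework for reducing admissibility to operator inequalities

On $\ell^2(\mathbb Z)$, let $(Tu)_i=u_{i+1}$, and let $P_E$ be the coordinate projection onto $E\subset\mathbb Z$. Write $\operatorname{Re}G=(G+G^*)/2$, and put

$$H=h(T),\qquad C=\operatorname{Re}H,\qquad\|u\|_C^2=\langle Cu,u\rangle .$$

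The operator $H$ is upper triangular. Hence, for a bounded $W=\operatorname{diag}(w_i)$, the entries of $\operatorname{Re}(WH)$ are $w_{\min\{i,j\}}C_{ij}$. By Lemma 1, $\operatorname{Re}(WH)\ge0$ exactly when every finite segment of $(w_i)$ is admissible. In that case we call $W$ admissible.

**Lemma 2.** *(a) Multiplication by a positive nondecreasing sequence preserves admissibility.*

*(b) Let $R>1$ and $1\le m\le\infty$. All weights with at most $m$ peaks and drop at most $R$ are admissible if and only if $W_E=I+(R-1)P_E$ is admissible for every union $E$ of at most $m$ intervals of $\mathbb Z$.*

*Proof.* (a) If $(M_i)$ is positive and nondecreasing, the matrix $[M_{\min\{i,j\}}]$ is a nonnegative combination of all-one principal blocks. Apply the Schur product theorem.

(b) Necessity is clear. For sufficiency, given $w$, put $M_i=\max_{j\le i}w_j$ and $v_i=Rw_i/M_i\in[1,R]$. The sequence $v$ is nondecreasing wherever $w$ is, and nonincreasing wherever $w$ is. So each set $\{i:v_i>t\}$ is a union of at most $m$ intervals. Now $v$ is the average over $t\in(1,R)$ of the admissible weights $1+(R-1)\mathbf 1_{\{v>t\}}$. Hence $v$ is admissible, and so is $w$ by (a). □

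The condition in (b) is closed in $R$, so the supremum defining $R_m$ is attained. For $0<r<1$, let $V_r$ be the diagonal operator with entries $r^{-2}$ for $i\le0$ and $1$ for $i\ge1$.

**Lemma 3.** *Let $h$ be any function analytic near the closed disc such that $f=\operatorname{Re}h$ is nonnegative and not identically zero. Then $\operatorname{Re}(V_rh(T))\ge0$ if and only if $\rho(f)\le r$.*

*Proof.* Let $u$ and $v$ be finitely supported in $\{i\le0\}$ and $\{i\ge1\}$ respectively. The quadratic form at $u+v$ is

$$r^{-2}\|u\|_C^2+2r^{-2}\operatorname{Re}\langle Cu,v\rangle+\|v\|_C^2 .$$

It is always nonnegative if and only if $|\langle Cu,v\rangle|\le r\|u\|_C\|v\|_C$ for all such $u,v$. The transform $u\mapsto\sum u_iz^{-i}$ turns $C$ into multiplication by $f$, and turns this inequality into $\rho(f)\le r$. □

The last lemma is the usual Cayley transform.

**Lemma 4.** *Let $G$ be bounded with $\operatorname{Re}G\ge0$, let $X=(G-I)(G+I)^{-1}$, and let $W$ be positive and invertible. Then $\operatorname{Re}(WG)\ge0$ if and only if $\|W^{1/2}XW^{-1/2}\|\le1$.*

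*Proof.* We have $\|W^{1/2}(G+I)u\|^2-\|W^{1/2}(G-I)u\|^2=4\operatorname{Re}\langle WGu,u\rangle$. □

## 5 Proof of Theorem 1

By Lemma 3 and translation, $W_E$ is admissible for a left half-line $E$ exactly when $R\le\rho^{-2}$. This proves $R_1\le\rho^{-2}$ and the second assertion. For any other interval $E$, the diagonal of $W_E$ is a nondecreasing sequence, or the product of such a sequence with the weights of a left half-line. Lemma 2 now gives $R_1=\rho^{-2}$.

To compute $\rho$, put $p^*(z)=z^Sp(1/z)$, $\varphi=ap$ and $\psi=bp$. As $a,b$ vary as in the definition of $\rho$, the functions $\varphi,\psi$ range over a dense subset of the unit sphere of the Hardy space. On $\mathbb T$ we have $\bar p=z^{-S}p^*$. Hence $\int zabf$ is the coefficient of $z^{S-1}$ in $\psi\varphi p^*/p$.

The supremum of its modulus over $\psi$ is the Euclidean norm of the first $S$ coefficients of $\varphi p^*/p$. These coefficients are obtained from the first $S$ coefficients of $\varphi$ by applying $BA^{-1}$. Therefore $\rho=\|BA^{-1}\|$. □

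## 6 Proof of Theorem 2

All vectors in this section are real. Let $J$ range over the diagonal operators with entries $\pm1$, and put $Y=\operatorname{Re}(JH)$. The operator $W_E$ is a positive multiple of $\frac{R+1}{R-1}I+J$ with $J=2P_E-I$. Lemma 2 therefore gives

$$\cosh\Delta_\infty=\sup_J\|C^{-1/2}YC^{-1/2}\|=\sup_{u\ne0}\frac{\sum_i|u_i(Hu)_i|}{\|u\|_C^2}.\tag{5}$$

Note also that $\gamma=\sqrt{\kappa^2-1}/\sinh\Delta_\infty$.

For the optimal $t$ in (4),

$$\sum_i|u_i(Hu)_i|\le\frac{t^2\|u\|^2+\|Hu\|^2}{2t}\le\kappa\|u\|_C^2.$$

Thus $\cosh\Delta_\infty\le\kappa$, that is, $\gamma\ge1$. We prove the upper bound in three steps.

**A commutator inequality.** Put $Z=(JH-HJ)/2$. Then $Y=Z+CJ$ and $JZ+Z^*J=C-JCJ$. Since $Y=Y^*$,

$$YC^{-1}Y=Z^*C^{-1}Z+Z^*J+JZ+JCJ=Z^*C^{-1}Z+C .$$

By (5), it follows that $\|C^{-1/2}ZC^{-1/2}\|\le\sinh\Delta_\infty$ for every $J$. Choosing the signs in $J$ to maximize $\langle Zu,v\rangle$, we obtain

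$$\sum_i|v_i(Hu)_i-u_i(H^*v)_i|\le2\sinh\Delta_\infty\,\|u\|_C\|v\|_C.\tag{6}$$

**A spectral measure.** Dividing $h$ by a positive constant changes neither $\kappa$ nor (5). So we may assume that the optimal $t$ is 1. Let $\Gamma\subset\mathbb T$ be the set on which the maximum in (4) is then attained. On $\Gamma$ we have $1+|h|^2=\kappa(h+\bar h)$, and hence

$$|\kappa-h|^2=\kappa^2-1,\qquad\bar h(\kappa-h)=1-\kappa h.\tag{7}$$

The set $\Gamma$ contains a point with $|h|\le1$ and a point with $|h|\ge1$. Otherwise a small change of $t$ would lower the maximum. Since $h$ has real coefficients, there is therefore a conjugation-invariant probability measure $\mu$ on $\Gamma$ with $\int|h|^2d\mu=1$. It satisfies $\int f\,d\mu=1/\kappa$.

**A Gaussian test.** Let $u$ be the real centered stationary Gaussian sequence with spectral measure $\mu$, and let $v=(\kappa I-H)u$. The variables $\xi=u_0$ and $\xi'=(Hu)_0$ are standard normal with correlation $1/\kappa$. By (7), almost surely

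$$v_0=\kappa\xi-\xi',\qquad(H^*v)_0=\xi-\kappa\xi',$$

and $\mathbb E[v_0(Hv)_0]=(\kappa^2-1)/\kappa$. Consequently,

$$v_0(Hu)_0-u_0(H^*v)_0=\frac{\kappa-1}2(\xi+\xi')^2-\frac{\kappa+1}2(\xi-\xi')^2=\frac{\kappa^2-1}{\kappa}(g_1^2-g_2^2),$$

where $g_1,g_2$ are independent standard normal variables. Rotating $(g_1,g_2)$ by $\pi/4$ shows that $\mathbb E|g_1^2-g_2^2|=2\,\mathbb E|g_1g_2|=4/\pi$.

Apply (6) to the restrictions of $u$ and $v$ to $\{1,\dots,L\}$. Take expectations, and use the Cauchy–Schwarz inequality on the right. The truncation affects only a bounded number of terms, so dividing by $L$ and letting $L\to\infty$ gives

$$\frac4\pi\cdot\frac{\kappa^2-1}\kappa\le2\sinh\Delta_\infty\Big(\frac1\kappa\cdot\frac{\kappa^2-1}\kappa\Big)^{1/2}.$$

This says that $\gamma\le\pi/2$.

Finally, if $x=R^{1/2}-R^{-1/2}$, then $R-1=x(x+\sqrt{x^2+4})/2$. Multiplying $x$ by $\gamma\ge1$ multiplies this by at most $\gamma^2$, which proves the last assertion. □

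## 7 Proof of Theorem 3

Write $h_\eta=\eta+(1-\eta)h_0$ for the polynomial $h$, and define $f_\eta$ and $H_\eta$ accordingly. Direct calculation gives

$$f_0(e^{\mathrm it})=\frac{2(\cos t-c)^2}{1+2c^2},\qquad h_0(e^{\pm\mathrm i\theta})=\pm\mathrm i\beta,\qquad\beta=-\frac{\sin2\theta}{1+2c^2}>0 .$$

First, we show that $\eta\kappa\to\beta$. Evaluating (4) at $e^{\mathrm i\theta}$ gives $\eta\kappa\ge(1-\eta)\beta$. For the other direction, take $t=\beta$. The ratio $\eta/f_\eta$ is at most 1, and it tends to 0 uniformly outside any neighborhood of $e^{\pm\mathrm i\theta}$. In a small such neighborhood, and for small $\eta$, the factor $(\beta^2+|h_\eta|^2)/(2\beta)$ is close to $\beta$. Hence $\limsup\eta\kappa\le\beta$.

Next, put

$$a=\max_\psi\lim_{N\to\infty}\frac1N\sum_{j=1}^N|\sin(2j\theta+\psi)| .$$

The convergence is uniform in $\psi$, by equidistribution or by periodicity. If $2\theta/\pi$ is irrational, then $a=2/\pi$. If its least denominator is $q$, the limit has period $\pi/q$ in $\psi$, and for $0\le\psi\le\pi/q$ it equals

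$$\frac1q\sum_{j=0}^{q-1}\sin\Big(\psi+\frac{j\pi}q\Big)=\frac{\cos(\psi-\pi/(2q))}{q\sin(\pi/(2q))}.$$

So $1/a=q\sin(\pi/(2q))$ in this case. Since $\kappa\to\infty$, the formula for $\lim\gamma$ will follow from

$$\eta\cosh\Delta_\infty\to\beta a.\tag{8}$$

For a sinusoid $u_j=\cos(j\theta+\psi)$, we have $u_j(H_0u)_j=-\frac\beta2\sin(2j\theta+2\psi)$. This sequence has mean 0, while $u_j^2$ has mean $1/2$. Inserting long segments of the best sinusoid into (5) gives $\eta\cosh\Delta_\infty\ge(1-\eta)\beta a-\eta$.

For the reverse inequality, fix $b>\beta a$, and put $(\Lambda u)_j=u_j-2cu_{j+1}+u_{j+2}$. The real solutions of $\Lambda u=0$ are the multiples of the sinusoids above. Choose $N$ so large that every nonzero solution satisfies

$$\sum_{j=1}^N|u_j(H_0u)_j|<b\sum_{j=1}^Nu_j^2 .$$

The unit vectors of $\mathbb R^{N+2}$ that violate this strict inequality form a compact set, on which $\sum_{j=1}^N(\Lambda u)_j^2$ does not vanish. By homogeneity, there is thus an $M\ge0$ such that

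$$\sum_{j=1}^N|u_j(H_0u)_j|\le b\sum_{j=1}^Nu_j^2+M\sum_{j=1}^N(\Lambda u)_j^2\qquad(u\in\mathbb R^{N+2}).$$

Sum this over all translates of a real $u\in\ell^2(\mathbb Z)$, and use $\|\Lambda u\|^2=2(1+2c^2)\langle H_0u,u\rangle$. We obtain

$$\sum_j|u_j(H_0u)_j|\le b\|u\|^2+M'\langle H_0u,u\rangle$$

with $M'$ independent of $u$ and $\eta$. As soon as $\eta M'\le b$, it follows that

$$\eta\sum_j|u_j(H_\eta u)_j|\le(b+\eta)\langle H_\eta u,u\rangle.$$

By (5), this proves (8).

Finally, $R_*$ is a semialgebraic function of $(\bar w_1,\bar w_2)$. If $R_\infty$ were definable in an o-minimal expansion of the real field, so would be the set of $c\in(-1,0)$ for which $\lim_{\eta\to0}\gamma=\pi/2$. But this set and its complement are both dense in $(-1,0)$, which is impossible. □

## 8 Proof of Theorem 4

### 8.1 A Schwarz–Pick inequality

Let $d$ be the hyperbolic distance in the unit disc, normalized by $d(0,r)=\lambda(r)$. For $0<r<1$, let $\mathcal S(r)$ be the set of complex polynomials $\sigma$ with $\sigma(0)=0$ and $\|V_r^{1/2}\sigma(T)V_r^{-1/2}\|\le1$.

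**Lemma 5.** *If $\sigma\in\mathcal S(r)$ and $|z|,|z'|<1$, then*

$$d(\sigma(z),\sigma(z'))\le\alpha(r)\,d(z,z')+\lambda(r).$$

*Proof.* Translating test vectors far to the right shows that $\|\sigma(T)\|\le1$. By considering $t\sigma$ and letting $t\uparrow1$, we may assume that $|\sigma|<1$ on the closed disc. For $\zeta\in\mathbb T$, put

$$f_\zeta=\operatorname{Re}\frac{1+\zeta\sigma}{1-\zeta\sigma}.$$

Since $\zeta\sigma\in\mathcal S(r)$, Lemmas 4 and 3 give $\rho(f_\zeta)\le r$. By (3), there is a bounded analytic $g$ with $|f_\zeta-g|\le rf_\zeta$ almost everywhere on $\mathbb T$. Taking Poisson integrals extends this inequality to the disc. There it implies

$$(1-r)f_\zeta\le|g|\le(1+r)f_\zeta,\qquad|\arg g|\le\frac\pi2\alpha(r).$$

So $g^{1/\alpha(r)}$ is constant or maps the disc into the right half-plane. The hyperbolic metric of that half-plane is $|d\omega|/\operatorname{Re}\omega\ge|d\omega|/|\omega|$. The Schwarz–Pick lemma thus gives $\log|g(z)/g(z')|\le\alpha(r)d(z,z')$. Hence

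$$\log\frac{f_\zeta(z)}{f_\zeta(z')}\le\alpha(r)d(z,z')+\lambda(r).$$

The ratio on the left is the ratio of the Poisson kernels at $\sigma(z)$ and $\sigma(z')$. By the equality case of Harnack's inequality, its maximum over $\zeta$ is $\exp d(\sigma(z),\sigma(z'))$. □

### 8.2 The upper bound

Let $E$ be a union of at most $m$ intervals, and put $n=2m$. Cut $\mathbb Z$ into $n+1$ consecutive intervals, some possibly empty, on each of which $\mathbf 1_E$ is constant. Let $P_0,\dots,P_n$ be the corresponding projections, from left to right. Define

$$D=\sum_jP_jCP_j,\qquad G=I+D^{-1/2}\Big(\sum_{j<l}P_jHP_l\Big)D^{-1/2}.$$

For every positive combination $W$ of the $P_j$, we have $\operatorname{Re}(WH)=D^{1/2}\operatorname{Re}(WG)D^{1/2}$. In particular, $\operatorname{Re}G\ge0$. Put $X=(G-I)(G+I)^{-1}$. By Lemma 4, such a $W$ satisfies

$$W\text{ is admissible}\iff\|W^{1/2}XW^{-1/2}\|\le1.\tag{9}$$

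Like $G-I$, the operator $X$ is strictly block upper triangular. Fix unit vectors $a,b$, and put

$$\sigma(z)=\sum_{j<l}\langle XP_la,P_jb\rangle z^{l-j}.$$

Then $\sigma(0)=0$ and $\sigma(1)=\langle Xa,b\rangle$. We claim that

$$\sigma(qz)\in\mathcal S(r)\quad\text{whenever }q\ge1\text{ and }r=\rho q^n<1.\tag{10}$$

To prove this, put $v_i=q^{-2i}(V_r)_{ii}$ and $W_i=\sum_{j=0}^nv_{i+j}P_j$ for $i\in\mathbb Z$. The diagonal of $W_i$ is nonincreasing, and its drop is at most $q^{2n}r^{-2}=\rho^{-2}$. So $W_i$ is admissible by Theorem 1.

For finitely supported sequences $\xi,\xi'$, put $a_i=\sum_j\xi_{i+j}P_ja$ and $b_i=\sum_j\xi'_{i+j}P_jb$. Then $\sum_i\|a_i\|^2=\|\xi\|^2$ and $\sum_i\|b_i\|^2=\|\xi'\|^2$. Moreover,

$$\begin{aligned}\sum_i\langle W_i^{1/2}XW_i^{-1/2}a_i,b_i\rangle&=\sum_{j<l}\langle XP_la,P_jb\rangle\sum_i\Big(\frac{v_{i+j}}{v_{i+l}}\Big)^{1/2}\xi_{i+l}\overline{\xi'_{i+j}}\\&=\langle V_r^{1/2}\sigma(qT)V_r^{-1/2}\xi,\xi'\rangle .\end{aligned}$$

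By (9) and the Cauchy–Schwarz inequality, the left side has modulus at most $\|\xi\|\|\xi'\|$. This proves (10).

Now choose $q>1$ with $q^n=2/(1+\rho^2)$. Then $r=2\rho/(1+\rho^2)$ and $\lambda(r)=2\lambda(\rho)$. Apply Lemma 5 to $\sigma\in\mathcal S(\rho)$ at the points $0,q^{-1}$, and to $\sigma(qz)\in\mathcal S(r)$ at the points $q^{-2},q^{-1}$. The triangle inequality gives

$$\lambda(|\sigma(1)|)\le\alpha(\rho)\lambda(q^{-1})+\alpha(r)d(q^{-2},q^{-1})+3\lambda(\rho).$$

Here $d(q^{-2},q^{-1})=\log\frac{(q+1)^2}{q^2+1}\le\log2$. Since $\tanh nx\le n\tanh x$ for $x\ge0$, we also have

$$\lambda(q^{-1})\le\log\Big(n\,\frac{q^n+1}{q^n-1}\Big)=\log\Big(2m\,\frac{3+\rho^2}{1-\rho^2}\Big)\le\log m+\log6+\lambda(\rho).$$

Use $\alpha(x)\le\min\{1,\lambda(x)/2\}$ and $4+\frac12\log6+\log2<6$. Taking the supremum over $a$ and $b$, we find that $\|X\|<1$ and

$$\lambda(\|X\|)\le\alpha(\rho)\log m+6\lambda(\rho).$$

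Define $R$ by setting $\lambda(R^{-1/2})$ equal to the right side. Then $\|W_E^{1/2}XW_E^{-1/2}\|\le\sqrt R\,\|X\|\le1$, so $W_E$ is admissible by (9). Since $E$ was arbitrary, Lemma 2 gives $R\le R_m$. This is the first assertion.

### 8.3 The lower bound

Put $\alpha=\alpha(r)$ and

$$F(z)=\Big(\frac{1+z}{1-z}\Big)^\alpha=\exp\Big(2\alpha\sum_{s\text{ odd}}\frac{z^s}s\Big).$$

This function has nonnegative Taylor coefficients, and $F(0)=1$. Since $\alpha<1$, it is the Poisson integral of its boundary values. These have argument $\pm\arcsin r$ and real part $\sqrt{1-r^2}\,|\tan(t/2)|^{-\alpha}$ at $e^{\mathrm it}$.

Let $h$ be the Fejér mean of $F$ of order $S$. It defines nonnegative shift weights. Since the Fejér kernel is nonnegative, $f>0$ and $|\arg h|\le\arcsin r$ on $\mathbb T$. Therefore

$$|f-(1-r^2)h|^2=r^4f^2+(1-r^2)^2(\operatorname{Im}h)^2\le r^2f^2,$$

and (3) gives $\rho\le r$.

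Let $J=\operatorname{diag}((-1)^i)$ and $Y=\operatorname{Re}(JH)$. On $\{1,\dots,2m\}$, both sequences $\cosh\Delta_m\pm(-1)^i$ have at most $m$ peaks and drop at most $R_m$. Hence $|\langle Yu,u'\rangle|\le\cosh\Delta_m\|u\|_C\|u'\|_C$ for all $u,u'$ supported there. For real $v$, we have $\langle Yv,Jv\rangle=(\|v\|_C^2+\|Jv\|_C^2)/2$. It follows that

$$\Delta_m\ge\log\frac{\|v\|_C}{\|Jv\|_C}\tag{11}$$

for every real $v\ne0$ supported in $\{1,\dots,2m\}$.

Let $\phi_i=\sin(\pi i/(2m))$ for $0\le i\le2m$, and $\phi_i=0$ otherwise. Take $v_i=\phi_i+\phi_{i-1}$. Let $\nu$ be the probability measure on $(-\pi,\pi)$ with density proportional to $|\sum_jv_je^{\mathrm ijt}|^2$. By Parseval's identity, and since $m\ge2$,

$$\int\tan^2\frac t2\,d\nu=\frac{\sum(\phi_i-\phi_{i-1})^2}{\sum(\phi_i+\phi_{i-1})^2}=\tan^2\frac\pi{4m}<\frac1{m^2}.$$

Fejér means converge in $L^1$, and $J$ translates frequencies by $\pi$. Applying Jensen's inequality to the numerator and to the denominator, we obtain

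$$\lim_{S\to\infty}\frac{\|v\|_C^2}{\|Jv\|_C^2}=\frac{\int|\tan(t/2)|^{-\alpha}d\nu}{\int|\tan(t/2)|^{\alpha}d\nu}>m^{2\alpha}.$$

By (11), $\Delta_m\ge\alpha\log m$ for all large $S$. □

## 9 Proofs of Corollaries 1 and 2

**Corollary 1.** The hypothesis gives $|h-1|^2\le1-t^2$ on $\mathbb T$, with $t=(R-1)/(R+1)$. Equivalently, $t^2+|h|^2\le2f$. So $\kappa\le1/t$, and $R\le R_*\le R_\infty$ by Theorem 2.

For a single shift, we may take that shift to be $S$. Since $f>0$, we can write $\bar w_S=r/(1+r^2)$ with $0<|r|<1$. Then $p$ is a multiple of $1+rz^S$, so $BA^{-1}=rI$ and $R_1=r^{-2}$. Thus $|\bar w_S|=\sqrt{R_1}/(1+R_1)$, which proves necessity. The first part now gives $R_1\le R_*\le R_\infty\le R_1$. □

**Corollary 2.** Here $h(z)=\sum_{s=0}^Sz^s/(s+1)$. We use the classical inequalities of Rogosinski–Szegő and of Fejér–Jackson–Gronwall ([18, Ch. 4]). For all $n\ge1$ and $0\le t\le\pi$,

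$$\frac12+\sum_{s=1}^n\frac{\cos st}{s+1}\ge0,\qquad0\le\sum_{s=1}^n\frac{\sin st}s\le\int_0^\pi\frac{\sin x}x\,dx<2 .$$

The first gives $f\ge1/2$. The second, after summation by parts with the increasing factors $s/(s+1)$, gives $|\operatorname{Im}h|\le2$. For $g=(h+2)/5$, it follows that

$$|f-g|^2=\frac{16(f-\frac12)^2+(\operatorname{Im}h)^2}{25}\le\frac{16}{25}\Big(f^2-f+\frac12\Big)\le\frac{16}{25}f^2 .$$

By (3) and Theorem 1, $R_1\ge25/16$.

Next, put $N=h(1)=\max f$, so that $N\sim\log S$. Taking $t=\sqrt N$ in (4) gives $\kappa\le\frac32\sqrt N+4/\sqrt N$. Since $0<h(-1)\le1$, the points $z=\pm1$ give

$$\kappa\ge\min_{t>0}\max\Big\{\frac N{2t},\frac t2\Big\}=\frac{\sqrt N}2.$$

Hence $R_*-1=2/(\kappa-1)=\Theta((\log S)^{-1/2})$, and Theorem 2 completes the proof. □

## References

1. Zien, A., Rätsch, G., Mika, S., Schölkopf, B., Lengauer, T., Müller, K.R.: Engineering support vector machine kernels that recognize translation initiation sites. Bioinformatics **16** (2000) 799–807
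2. Rätsch, G., Sonnenburg, S., Schölkopf, B.: RASE: recognition of alternatively spliced exons in *C. elegans*. Bioinformatics **21** (2005) i369–i377
3. Shin, K.: Position-aware string kernels with weighted shifts and a general framework to apply string kernels to other structured data. In: Intelligent Data Engineering and Automated Learning (IDEAL 2007). Springer (2007)
4. Shin, K., Kuboyama, T.: Polynomial summaries of positive semidefinite kernels. In: Algorithmic Learning Theory (ALT 2007). Springer (2007)
5. Bodenhofer, U., Schwarzbauer, K., Ionescu, M., Hochreiter, S.: Modeling position specificity in sequence kernels by fuzzy equivalence relations. In: IFSA-EUSFLAT (2009)
6. Zames, G.: On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. IEEE Trans. Automat. Control **11** (1966) 228–238, 465–476
7. Freedman, M., Zames, G.: Logarithmic variation criteria for the stability of systems with time-varying gains. SIAM J. Control **6** (1968) 487–507
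8. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12** (2002) 811–833
9. Helton, J.W., Klep, I., McCullough, S., Schweighofer, M.: Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. Mem. Amer. Math. Soc. **257** (2019). arXiv:1412.1481
10. Kozyakin, V.S.: Algebraic unsolvability of problem of absolute stability of desynchronized systems. Autom. Remote Control **51** (1990) 754–759
11. Helson, H., Szegő, G.: A problem in prediction theory. Ann. Mat. Pura Appl. **51** (1960) 107–138
12. Garnett, J.B.: Bounded Analytic Functions. Academic Press (1981)
13. Jewell, N.P., Bloomfield, P.: Canonical correlations of past and future for time series: definitions and theory. Ann. Statist. **11** (1983) 837–847
14. McCarthy, C.A., Schwartz, J.: On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. Comm. Pure Appl. Math. **18** (1965) 191–201
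15. Nikolski, N.: Sublinear dimension growth in the Kreiss Matrix Theorem. St. Petersburg Math. J. **25** (2014) 361–396
16. Alexis, M., Aptekarev, A., Denisov, S.: Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials. arXiv:1912.09377
17. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. **9** (1996) 1051–1094
18. Milovanović, G.V., Mitrinović, D.S., Rassias, Th.M.: Topics in Polynomials: Extremal Problems, Inequalities, Zeros. World Scientific (1994)
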